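# Uniform scaling bounds for entropy estimates of piecewise monotone maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lempel-Ziv parsing of the first $N$ symbols of the rabbit sequence, or of the Feigenbaum sequence, has $\propto\log N$ words. We show that this is the largest order possible for any piecewise monotone interval map of zero topological entropy, and we extend the bound into the chaotic regime. Let a map have $d$ continuous, strictly monotone branches and topological entropy $h$. Let $z$ be the number of Lempel-Ziv words in $N$ symbols of any orbit that avoids the ends of the branches. If $h<1/N$, then $z\le Cd^3\log N$. For every $h$,
$$Nh\ge z\log\frac{z}{Cd^2\log^2N}.$$
The constant $C$ is absolute, so one finite orbit certifies a lower bound on the entropy. We also bound the error made in estimating $h$ by counting itineraries, with the optimal leading constant. In the logistic family the worst case is the Feigenbaum point.

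## 1. Introduction

Compression offers a way of measuring the disorder of a symbol sequence whose source is unknown. The parsing schemes of Lempel and Ziv [1,2] are widely used for this purpose, and since Kaspar and Schuster [3] they have served to distinguish regular from chaotic motion. Their justification is a limit theorem, whereas an experiment supplies a finite number $N$ of symbols. For general ergodic sources no rate of convergence is available [4]. One would therefore like to know how much complexity a non-chaotic system can imitate in $N$ steps, and what follows when more is observed.

Schürmann [5] determined the parsing for two sequences at the onset of chaos, those of the critical golden-mean circle map and of the logistic map at the Feigenbaum point. In both cases the number of words is $z\propto\log N$, and the entropy estimate decays like
$$h_N\propto\frac{\log^2N}{N}.\tag{1}$$
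Related parsings are known for characteristic Sturmian words [6], and the growth of $z$ has been classified for fixed points of morphisms [7]. More generally, $z=O(\log N)$ whenever the number of distinct blocks grows linearly with their length [8]. This covers rotations and interval exchanges. The algorithmic information at the Feigenbaum point was studied in [9].

These results rest on an explicit grammar or on a small supply of blocks. A general map of zero entropy offers neither. Already at the Feigenbaum point the number of itineraries grows faster than any power [10]; see also [11]. For arbitrary orbits, the general statements known to us are the asymptotic ones of Ziv [12] and Brudno [13], which bound the complexity per symbol by the topological entropy. At zero entropy they give only $z=o(N/\log N)$.

We consider all interval maps with $d$ continuous, strictly monotone branches, and all orbits that avoid the ends of the branches. No smoothness, expansion or mixing is assumed. Theorem 2 shows that (1) is an upper bound for every such orbit whenever the topological entropy $h$ is below $1/N$. Theorem 3 gives, for every $h$,
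$$h\ \ge\ \frac zN\,\log\frac{z}{Cd^2\log^2N}.\tag{2}$$
Thus the largest value of $z$ for a given map is either $O(\log N)$ or asymptotic to $Nh/\log N$. Both theorems build on the proof of Theorem 1, which gives the optimal uniform rate of convergence in the entropy formula of Misiurewicz and Szlenk [14]. For a fixed chaotic map, kneading theory [10] gives finer asymptotics, but with constants that depend on the map.

Two tools are taken from earlier work. The states of Section 3 form a labelled version of Hofbauer's Markov diagram [15]. The weights of Section 5 are those used by Milnor and Thurston [10] to construct models of constant slope.

## 2. Lempel-Ziv coding of interval maps

Logarithms have base two unless written $\ln$. The letter $C$ and the symbol $O$ refer to absolute constants, which may change from line to line. Any dependence on parameters is shown by subscripts.

Let $d\ge2$ and $P=\{c_0<c_1<\dots<c_d\}$. The open intervals $I_a=(c_a,c_{a+1})$, $0\le a<d$, are the *branches*. A *$d$-branch map* is a map $f:\bigcup_aI_a\to[c_0,c_d]$ that is continuous and strictly monotone on each branch. Examples are multimodal maps, Lorenz maps, interval exchanges, and circle homeomorphisms cut open at a point.

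A word $w=s_1\dots s_n$ is *admissible* if some $x$ satisfies $f^{i-1}(x)\in I_{s_i}$ for $1\le i\le n$. These $x$ form an open interval $[w]$. If $p(n)$ is the number of admissible words of length $n$, the topological entropy is
$$h=\lim_{n\to\infty}\frac{\log p(n)}n=\inf_n\frac{\log p(n)}n .\tag{3}$$
For continuous maps this agrees with the usual definition [14].

A *free critical value* is an endpoint of some $f(I_a)$ that is not in $P$, together with the information whether it is a left or a right endpoint. Their number is denoted by $\kappa$. Always $\kappa\le2d$, and $\kappa\le1$ for the logistic maps on $[0,1]$.

Write $S[i..j]$ for the substring of $S$ from position $i$ to $j$. It is a *copy* if it also occurs starting at an earlier position, overlaps being allowed. The LZ parsing [1] proceeds from left to right and takes as its next word the shortest substring that is not a copy. The last word may be incomplete. We write $z(S)$ for the number of words, and use the following fact:

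> **(F)** If $S$ can be cut into $m$ parts, each a single letter or a copy, then $z(S)\le m$.

Indeed, substrings of copies are copies, so every LZ word contains the last position of some part.

A word is encoded by a pointer, its length in Elias code, and its last letter. For given $N=|S|$ this is a prefix code. By concavity of the logarithm, its length satisfies
$$l_N\le z\,\bigl[\log N+2\log(N/z)+\log d+3\bigr].\tag{4}$$
The entropy estimate is $h_N=l_N/N$.

As in [5], the later scheme [2] is called ZL. Its next word is the shortest one that differs from all previous *words* of the parsing.

## 3. Counting the admissible words

We begin with the rate of convergence in (3).

**Theorem 1.** (Counting)

*For every $d$-branch map and every $N\ge2$,*
$$0\le\log p(N)-Nh\le\frac\kappa2\log^2\frac N{\log N}+Cd\log d\,\log N.\tag{5}$$
*For every $\kappa\ge1$ there is a map of zero entropy with $\kappa$ free critical values that attains the upper bound up to $O_\kappa(\log N)$. For $\kappa=1$, the logistic map at the Feigenbaum point does so.*

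**Proof.** The lower bound is contained in (3). For a nonempty admissible word $w$ put $F(w)=f^{|w|}([w])$. This is an open interval. The word $wa$ is admissible exactly when $F(w)$ meets $I_a$, and then
$$F(wa)=f\bigl(F(w)\cap I_a\bigr).$$

We give each endpoint of $F(w)$ an *age*. For $|w|=1$ both ages are $0$. When the letter $a$ is read, an endpoint $y$ *survives* if $y\in I_a$. It then passes to the endpoint $f(y)$ of $F(wa)$, and its age increases by one. Otherwise it is *renewed*: it is replaced by an endpoint of $f(I_a)$, of age $0$. Consequently:

> **(A)** If an endpoint of $F(w)$ has age $k\ge1$, then $k<|w|$, and the last $k$ letters of $w$ are the first $k$ letters of the itinerary of a free critical value.

The *state* $q(w)$ is the interval $F(w)$ together with the ages of its endpoints. Its *level* is the larger age. The state determines which letters can follow and to which states they lead. A word *visits* the states of its nonempty prefixes. A *loop* at $q$ is a nonempty word leading from $q$ to $q$.

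**Lemma 1.** (states) *At each level $k$ there are at most $d$ states with equal ages and at most $\kappa$ states with unequal ages. A loop at a state of level $k$ has length greater than $k/2$.*

*Proof.* Let $q(w)$ have level $k$, and write $w=w'u$ with $|u|=k$. If both ages are $k$, then $F(w')=f(I_a)$ for some $a$, and $u$ is the common itinerary of its endpoints. So $a$ determines the state.

Otherwise one endpoint of $F(w')$ is a free critical value $v\in[u]$, and the other endpoint is not in $[u]$. Hence $J=F(w')\cap[u]$ is the whole part of $[u]$ on the prescribed side of $v$. Thus $v$ determines $u$, $J$ and $F(w)=f^k(J)$. It also determines the smaller age. This age is $k-i$, where $i\le k$ is the last index for which $f^{i-1}(J)$ has an endpoint in $P$.

Finally, consider a loop of length $n$ at a state with ages $k'\le k$. An endpoint of age $k$ cannot survive the whole loop, so $k'<n$. An endpoint whose final age is $k$ was either renewed during the loop, giving $k<n$, or started with age $k'$, giving $k=k'+n<2n$. (End of proof of Lemma 1)

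A step is *regular* if every endpoint of maximal age survives. A regular step raises the level by one, and its letter is determined by the state. All other steps, and the first letter of a word, are called *jumps*. The *hubs* are the states of level $0$, and the states with unequal ages whose level is one of $1,2,4,8,\dots$ By Lemma 1, at most $d+\kappa(\log N+1)$ hubs have level below $N$.

**Lemma 2.** (words with few returns) *Consider the admissible words of length at most $N$ that visit no hub more than three times. Each has $O(d\log N)$ jumps, and their number is $N^{O(d\log d)}$.*

*Proof.* Cut such a word before each jump. This gives $\nu$ *stretches*. Let the $j$th stretch have $r_j$ letters, with levels $n_j,\dots,n_j+r_j-1$. After a jump one age is $0$. Hence the smaller age at the end of the stretch is at most $r_j-1$, and
$$n_{j+1}\le r_j.\tag{6}$$
For the same reason, all states of the stretch have unequal ages if $n_j\ge1$.

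Let $\eta(n)$ count the elements of $\{0,1,2,4,8,\dots\}$ that are smaller than $n$. Then $\eta(0)=0$, and $2n\le2^{\eta(n)}<4n$ for $n\ge1$. Define the rises and drops
$$\alpha_j=\eta(n_j+r_j)-\eta(n_j),\qquad\beta_j=\eta(n_j+r_j)-\eta(n_{j+1}),$$
the latter for $j<\nu$. Both are nonnegative.

If $n_j\ge1$, then $\alpha_j$ is the number of hubs visited by the stretch. At most $3d$ stretches have $n_j=0$, and for these $1\le\alpha_j\le\log N+2$. Since $n_1=0$, we obtain
$$\sum_j\beta_j\le\sum_j\alpha_j\le U:=3(d+\kappa)(\log N+2).$$
If $\alpha_j=0$, then $2^i<n_j<n_j+r_j\le2^{i+1}$ for some $i$. For $j<\nu$, (6) then gives $n_{j+1}<2^i$, so $\beta_j\ge1$. Therefore $\nu\le2U+1$, which is the first claim.

There are $2^{O(U)}$ possible sequences of rises and drops. Fix one, so that all the numbers $\eta(n_j)$ and $\eta(n_j+r_j)$ are known. We claim that, given the first state of stretch $j<\nu$, there are at most $3\cdot2^{\beta_j}$ possible values of $r_j$.

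If $n_{j+1}=0$, then $r_j\le2^{\beta_j}$ and the claim holds. Otherwise let $r<r'$ be two possible values. The regular continuation of the first state is unique. At its $r$th state a jump is possible in which exactly one endpoint survives, so the two endpoints do not lie in a common branch. The regular step from this state therefore renews one of them. A jump from the $r'$th state then leads to a level at most $r'-r$. It follows that $r'-r>2^{\eta(n_{j+1})}/4$. Since $r_j\le2^{\eta(n_j+r_j)}/2$, the claim follows.

Each jump letter has at most $d$ values, and $r_\nu\le N$. The number of words is thus at most $2^{O(U)}(3d)^{2U+1}N$. (End of proof of Lemma 2)

**Lemma 3.** (loops) *For every state $q$, the first-return loops $u$ at $q$ satisfy*
$$\sum_u2^{-h|u|}\le1.\tag{7}$$

*Proof.* Put $R_q(t)=\sum_ut^{|u|}$. Different sequences of first-return loops concatenate to different admissible words. For $t<2^{-h}$ this gives $\sum_{k\ge1}R_q(t)^k\le\sum_np(n)t^n<\infty$, so $R_q(t)<1$. Now let $t$ increase to $2^{-h}$. (End of proof of Lemma 3)

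Take an admissible word of length $N$. Find the first visit to a hub that is visited again, and erase the loop up to the last visit of that hub. Continue in this way from left to right. The remaining word is admissible and visits each hub at most once. The original is recovered by inserting at most one loop at each of its hubs. For $t<2^{-h}$, Lemma 2 therefore gives
$$p(N)\,t^N\le N^{O(d\log d)}\prod_{q\text{ hub}}\frac1{1-R_q(t)}.\tag{8}$$

Choose $t=2^{-h}e^{-1/X}$ with $X=N/\log N$. If all loops at $q$ have length at least $n$, then (7) gives
$$\frac1{1-R_q(t)}\le\frac1{1-e^{-n/X}}\le1+\frac Xn .$$
By Lemma 1, the logarithm of the product in (8) is at most
$$d\log(1+X)+\kappa\sum_{j\ge0}\log\Bigl(1+\frac{2X}{2^j}\Bigr)=\frac\kappa2\log^2X+O(d\log N).$$
Since $t^{-N}=2^{Nh}N^{O(1)}$, this proves (5).

It remains to give the examples. For the logistic map at the Feigenbaum point, let $\gamma_n$ count the points sent to the turning point by the $n$th iterate. Then $\gamma_n=p(n+1)-p(n)$, and kneading theory [10] gives
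$$\sum_{n\ge0}\gamma_nt^n=\frac1{1-t}\prod_{j\ge0}\frac1{1-t^{2^j}}.$$
So $\gamma_n$ counts the solutions of $\sum_j2^jm_j\le n$ in nonnegative integers. Choosing $m_j\le n/(2^j\log n)$ freely for $0\le j<\log(n/\log n)$ shows that
$$\log\gamma_n\ge\tfrac12\log^2(n/\log n)-O(\log n).$$
This settles $\kappa=1$.

For general $\kappa$, place $\kappa$ copies of this map side by side. In all but the last, blow up the turning point and its preimages into intervals of summable length, as in Denjoy's construction. Map the central interval affinely onto the next copy. The result has $3\kappa-1$ branches and $\kappa$ free critical values. Its entropy is zero, because an orbit never returns to an earlier copy. Moreover $p(N)\ge\gamma_n^\kappa$ for $n=\lfloor N/\kappa\rfloor-1$. (End of proof of Theorem 1)

Thus $p(N)$ either grows exponentially or is at most $2^{O_d(\log^2N)}$. Block entropies are bounded by $\log p(n)$. The power laws $H_n\approx an^\mu$, $\mu>0$, discussed in [5] for texts and music therefore cannot arise from the branch itineraries of a map of zero topological entropy.

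## 4. Parsing at zero entropy

Theorem 1 shows that a code adapted to a map of zero entropy needs only $O_d(\log^2N)$ bits. The LZ scheme achieves the same order without knowing the map.

**Theorem 2.** (Parsing)

*Let $N\ge2$, and let $f$ be a $d$-branch map with $h<1/N$. Every admissible word $S$ of length $N$ satisfies*
$$z(S)\le C(\kappa+1)^2d\log N.\tag{9}$$

**Proof.** Put $W_0=S$. Let $W_1,\dots,W_\kappa$ be the itineraries of the free critical values, each stopped after $N$ letters or when the orbit meets $P$. All these words are admissible.

Call a substring $W_j[k_1..k_2]$ a *reference* if there are an index $j'$ and an offset $1\le o<k_1$ such that
$$W_j[o+1..k_2]=W_{j'}[1..k_2-o].$$

**Lemma 4.** (decomposition) *Each $W_j$ can be cut into $O(d\log N)$ pieces, each of which is a single letter, a copy within $W_j$, or a reference.*

*Proof.* By (7) and $h<1/N$, a state has at most one first-return loop of length at most $N$. Let $q_1,q_2,\dots$ be the states visited by $W_j$. Suppose that $q_i=q_{i'}$ with $i<i'$, and let $\rho$ be the length of that loop at $q_i$. Then $W_j[i+1..i']$ is a power of the loop, and
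$$q_{k+\rho}=q_k\qquad(i\le k\le i'-\rho).\tag{10}$$

We divide $W_j$ into *sections* and *erased blocks*. Read until some hub is visited for the second time within the current section, and close the section there. Erase the following letters up to and including the last visit of this hub in $W_j$. Then start a new section.

Each nonempty erased block continues a power of a loop that has just been read, so it is a copy. A closing hub never appears after its erased block. Hence there are $O(d\log N)$ erased blocks.

No hub is visited in three different sections. Suppose it were, at times $i_1<i_2<i_3$. Its period satisfies $\rho\le i_3-i_2$. Let $k$ be the last visit of the hub that closes the section of $i_1$. Then $i_1\le k<i_2$, so (10) gives $q_{k+\rho}=q_k$. This contradicts the choice of $k$.

The sections concatenate to an admissible word in which each retained letter makes the same transition as before. This word visits each hub at most three times. By Lemma 2, the sections contain $O(d\log N)$ jumps.

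Take as pieces the erased blocks, these jump letters, and the maximal runs of regular steps within the sections. A run of regular steps ends at a level at least as large as its length. By (A), it is a reference. (End of proof of Lemma 4)

The parser does not have access to $W_1,\dots,W_\kappa$. The next lemma shows that it learns the parts it needs at a bounded cost.

**Lemma 5.** (removing the references) *If $W_0,\dots,W_\kappa$ are cut into $m$ pieces in total, of the three kinds in Lemma 4, then $z(W_0)\le(\kappa+1)m$.*

*Proof.* Fix the data $(j',o)$ of each reference. Call a pair $(j,k)$ *new at $i$* if the first occurrence of $W_j[1..k]$ in $W_0$ ends at position $i$. Three facts follow from the definition:

- A pair is new at no more than one $i$.
- For given $i$ and $j$, at most one pair $(j,k)$ is new at $i$.
- If $(j,k)$ is new at $i$ and $W_j[k+1]=W_0[i+1]$, then $(j,k+1)$ is new at $i+1$.

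The *chain* of $i$ starts with $(0,i)$, which is new at $i$. Suppose its current last pair is $(j,k)$, and that position $k$ of $W_j$ lies in a reference with data $(j',o)$. If $(j',k-o)$ is new at $i$, append it and repeat. In every other case stop. The second coordinates decrease strictly, so the first coordinates are distinct. A chain thus has at most $\kappa+1$ pairs.

Cut $W_0$ after every $i$ whose chain contains the last position of a piece. By the first fact, this gives at most $m$ segments.

If there is no cut after $i$, then every position in the chain of $i$ has its successor in the same piece. By the third fact and induction along the chain, the chain of $i+1$ begins with these successors. So the length of the chain does not decrease within a segment. We may therefore divide each segment into at most $\kappa+1$ parts on which this length is constant.

On such a part $W_0[i_1..i_2]$, the last pair of the chain runs through consecutive positions $k_1,\dots,k_2$ of one piece of some $W_j$. Also, $W_j[1..k_2]$ is a suffix of $W_0[1..i_2]$. There are three cases.

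- If the piece is a single letter, so is the part.
- If the piece is a copy within $W_j$, the part is a copy within $W_0$.
- If the piece is a reference, the part is a suffix of an occurrence of $W_{j'}[1..k_2-o]$ ending at $i_2$. Since the chain stopped, this is not the first occurrence. The part is again a copy.

Now apply (F). (End of proof of Lemma 5)

Lemma 4 gives $m=O((\kappa+1)d\log N)$, and (9) follows. (End of proof of Theorem 2)

The order $\log N$ is attained for $d=2$ by both sequences of [5].

For this theorem it is inessential that the orbit avoids $P$. Extend $f$ and the coding to $P$ in any way. Once a point of $P$ is visited twice, the rest of the itinerary is a copy. Any itinerary thus consists of at most $d+2$ admissible words, at most $d+1$ single letters and one copy. So (9) holds for it with an extra factor $O(d)$.

## 5. Parsing beyond the onset of chaos

When $Nh$ is large, loops can be combined freely and the decomposition of Lemma 4 fails. We use instead that many points of an interval cannot all be far apart.

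**Theorem 3.** (Entropy inequality)

*There is an absolute constant $C$ such that, with $T=Cd^2\log^2N$, every admissible word $S$ of length $N\ge2$ of every $d$-branch map satisfies*
$$Nh\ge z(S)\log\frac{z(S)}T.\tag{11}$$

**Proof.** Since $z(S)\le N$, we may assume $N\ge d$. Put $t=2^{-h-1/N}$. Theorem 1 and $h\le\log d$ give, for $n\ge0$,
$$\log\bigl(p(n+1)t^n\bigr)\le Cd\log^2(n+N)-\frac nN\le C'd\log^2N-\frac n{2N}.$$
The second step uses $\log(n+N)\le2\log N+\log(1+n/N^2)$ and $d\le N$. Hence there is a number $\Lambda\ge1$ with $\Lambda=O(d\log^2N)$ such that
$$2\sum_{n\ge0}p(n+1)t^n\le e^\Lambda,\qquad N\le e^\Lambda.\tag{12}$$

Let $\mu$ be the measure that gives mass $t^n$ to each point $y$ with $f^n(y)\in P$, $n\ge0$. Such a point is an endpoint of some $[w]$ with $|w|=n+1$. So the total mass is at most $e^\Lambda$. For every interval $J$ inside a branch,
$$\mu(f(J))=t^{-1}\mu(J).\tag{13}$$
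The atoms are countable, so we can choose $x\in[S]$ whose orbit contains none of them.

We construct *marks* $1=\tau_1<\dots<\tau_n\le N$. To mark $i$ belong the point $y_i=f^{\tau_i-1}(x)$ and an endpoint $e_i$ of the branch containing $y_i$. This branch and this endpoint form the *type* of the mark, so there are $2d$ types. Let $\Delta_i$ be the mass of the closed interval between $e_i$ and $y_i$. Since $e_i\in P$,
$$1\le\Delta_i\le e^\Lambda.$$
Choose $e_1$ arbitrarily, and continue from mark $i$ as follows.

*(i)* If no earlier mark has the same type, put $g_i=e^\Lambda$ and $\tau_{i+1}=\tau_i+1$. Choose $e_{i+1}$ arbitrarily.

*(ii)* Otherwise choose an earlier mark $j$ of the same type that minimizes
$$g_i=\frac{|\Delta_i-\Delta_j|}{\Delta_i}.$$
Let $k\ge1$ be the first time at which $f^k(y_i)$ and $f^k(y_j)$ lie in different branches. Put $\tau_{i+1}=\tau_i+k$. Let $e_{i+1}$ be the endpoint of the branch of $y_{i+1}$ that lies between these two points.

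Stop when $k$ does not exist or the next mark would exceed $N$. Cutting $S$ before the marks produces single letters in case (i) and copies in case (ii). Hence $z(S)\le n$ by (F).

In case (ii) the interval between $y_i$ and $y_j$ has mass $g_i\Delta_i$. Its $k$th image contains the closed interval between $e_{i+1}$ and $y_{i+1}$. By (13),
$$\Delta_{i+1}\le t^{-(\tau_{i+1}-\tau_i)}g_i\,\Delta_i .$$
This holds trivially in case (i). Multiplying over $i<n$ gives
$$e^{-\Lambda}\le2^{Nh+1}\prod_{i<n}g_i.\tag{14}$$

**Lemma 6.** (crowding of the marks)
$$\prod_{i<n}g_i\le e^{4d\Lambda}\,\frac{(6d\Lambda)^{n-1}}{(n-1)!}.$$

*Proof.* Fix a type. Its first mark contributes the factor $e^\Lambda$. Suppose a later mark has $g_i>1$. Then $\Delta_i$ is smaller than all earlier values $\Delta_j$ of this type, and $g_i\le(\min_j\Delta_j)/\Delta_i$. These ratios of successive minima have product at most $e^\Lambda$. Taking all types together,
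$$\prod_{i<n}\max(1,g_i)\le e^{4d\Lambda}.$$

Now let $0<\varepsilon\le1$. Among the marks of one type with $g_i\ge\varepsilon$, the values $\ln\Delta_i\in[0,\Lambda]$ differ pairwise by at least $\ln(1+\varepsilon)\ge\varepsilon/2$. So there are at most $3\Lambda/\varepsilon$ such marks of each type, and at most $6d\Lambda/\varepsilon$ in all. The $r$th largest of the numbers $\min(1,g_i)$ is therefore at most $6d\Lambda/r$. Multiplying over $r<n$ completes the bound. (End of proof of Lemma 6)

From (14), Lemma 6 and $n\le e^\Lambda$ we get
$$(n/e)^n\le n!\le2^{Nh}e^{5d\Lambda}(6d\Lambda)^n.$$
If $n\ge5d\Lambda$, this gives
$$n\log\frac n{6e^2d\Lambda}\le Nh.$$
For smaller $n$ the same inequality is trivial. Its left side increases with $n$ wherever it is positive, and $z(S)\le n$. (End of proof of Theorem 3)

We now translate these bounds into statements about the entropy estimate.

**Corollary.** (Scaling of the estimate)

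*Let $\bar h_N$ be the largest value of $h_N$ among the admissible words of length $N\ge4$ of a $d$-branch map. Then $\bar h_N\ge h$, and for each $\varepsilon>0$,*
$$
\bar h_N\le
\begin{cases}
C_d\,\log^2N/N&\text{if }h<1/N,\\[2pt]
C_{d,\varepsilon}\,h&\text{if }h\ge N^{\varepsilon-1},\\[2pt]
h+C_d\,\log\log N/\log N&\text{in all cases.}
\end{cases}\tag{15}
$$
*For a fixed map with $h>0$, the largest value of $z$ is asymptotic to $Nh/\log N$.*

**Proof.** Kraft's inequality gives $N\bar h_N\ge\log p(N)\ge Nh$. By (4) we have $l_N\le C_dz\log N$, so the first line follows from Theorem 2.

By (11), either $z\le TN^{\varepsilon/2}$ or $z\le2Nh/(\varepsilon\log N)$. This gives the second line. Taking $\varepsilon=1$ and using $h\le\log d$, it also shows that $L=N/z$ is at least $(\log N)/C_d$.

Next, (11) can be written as $z\log N\le Nh+z\log(TL)$. Inserting this into (4) gives
$$h_N\le h+\frac{\log T+3\log L+\log d+3}{L},$$
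which proves the third line.

The same estimates give $z\log N\le Nh+o(N)$ and $l_N\le z\log N+o(N)$. Together with $\bar h_N\ge h$, they prove the last statement. (End of proof of the Corollary)

There is also an inequality for the ZL scheme. Its proof adapts the argument behind Ziv's inequality [16] to the states of Section 3.

**Theorem 4.** (ZL parsing)

*Let $M$ be the number of ZL words of an admissible word of length $N\ge2$ of a $d$-branch map. With $T=Cd^2\log^2N$ and a suitable absolute constant $C$,*
$$Nh\ge M\log\frac{M^3}{TN^2}.\tag{16}$$

**Proof.** We may assume $M>T$, since otherwise the right side is not positive. Take $t$ and $\Lambda$ from (12). For large enough $C$ we have $M\ge\Lambda$.

Treat the empty word as one more state of level $0$. Put $\Phi(u)=\sum_vt^{|v|}$, summed over all words $v$, including the empty one, for which $uv$ is admissible. This depends only on $q(u)$, and $1\le\Phi(u)\le e^\Lambda$.

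Divide the ZL words $w_1,\dots,w_M$ into consecutive groups of $b=\lceil\Lambda\rceil$ words, the last group possibly shorter. Let $u_i$ be the concatenation of the words preceding $w_i$ in its group, and let $k_i\le|u_i|$ be the level of $q(u_i)$. Define
$$\pi_i=t^{|w_i|}\,\frac{\Phi(u_iw_i)}{\Phi(u_i)},\qquad\omega_i=\exp\Bigl(-\frac{M|w_i|}N-\frac{Mk_i}{bN}\Bigr).$$
Within a group the quotients telescope, so
$$\prod_i\pi_i\ge t^Ne^{-\Lambda\lceil M/b\rceil}\ge t^Ne^{-2M}.$$
Since $\sum_ik_i\le bN$, we also have $\prod_i\omega_i\ge e^{-2M}$.

For every $u$ and $\ell$ we have $\sum_{|w|=\ell}t^\ell\Phi(uw)\le\Phi(u)$. No word occurs more than twice among the $w_i$. Hence the $\pi_i$ with a given state $q(u_i)$ and a given length $|w_i|$ sum to at most $2$. By Lemma 1 there are at most $4d$ states per level. Summing the two geometric series gives
$$\sum_i\pi_i\omega_i\le16\,db\,\frac{N^2}{M^2}.$$
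The inequality of arithmetic and geometric means now yields
$$2^{-Nh-1}e^{-4M}\le\Bigl(\frac{16\,db\,N^2}{M^3}\Bigr)^M,$$
and (16) follows. (End of proof of Theorem 4)

At zero entropy this gives $M\le(TN^2)^{1/3}$. In a bound that is uniform over the maps, the exponent $2/3$ cannot be lowered. The word $0^{k(k+1)/2}(10^k)^{(k+1)^2}$ has length of order $k^3$ and of the order of $k^2$ ZL words [17]. It is admissible for the zero-entropy map given by $x+1$ on $(-k^2,k)$ and $x-k$ on $(k,k+1)$.

## 6. Conclusion

The rate $\log^2N/N$, found in [5] for two critical sequences, is the slowest possible decay of the LZ estimate for piecewise monotone maps of zero topological entropy. An orbit with more than $C_d\log N$ LZ words proves that $h\ge1/N$, and (11) turns a larger count into a larger entropy. By (15), the largest estimate over all orbits has the order of $h$ as soon as $Nh\ge N^\varepsilon$. It also converges to $h$ at a rate that depends only on the number of branches.

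The restriction to one dimension is essential. A product of two rationally independent rotations, each with its Sturmian coding, has zero entropy and $(n+1)^2$ blocks of length $n$. For almost every pair of angles, standard discrepancy estimates place all these blocks within the first $n^{2+o(1)}$ symbols. A word with $z$ LZ words has at most $zn$ distinct blocks of length $n$. Hence $z\ge N^{1/2-o(1)}$.

Our bounds involve the topological entropy. They give no rate of convergence to the entropy of an invariant measure when that entropy is smaller. We have not optimized the constants or the powers of $d$. We also have not decided whether $\log^2N$ in (11) can be replaced by $\log N$, which would unite Theorems 2 and 3 in one inequality.
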